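# THE MULTI-ARMED BANDIT PROBLEM: A PROOF BY CONTRACTION

Claude

*Autonomous unpublished manuscript*

Consider the discounted multi-armed bandit problem with finitely many independent Markov projects, countable state spaces and bounded rewards. Katehakis and Veinott (1987) showed that a policy is ε-optimal if, whenever it selects a project and a stopping time, the index of that stopping time is within ε of the largest current index. The case ε = 0 is the index theorem of Gittins and Jones (1974). This paper gives a simpler proof, with the same hypotheses and the same constant. The proof rests on one inequality for the maximum value, in which no index appears. The largest amount by which this inequality fails is shown to be either nonpositive or at most the discount factor times itself, so the inequality holds. The only result assumed is the optimality equation of discounted dynamic programming.

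*Key words.* Multi-armed bandit problem, Gittins index, approximate optimality, stopping times, contraction.

## 1. Introduction and summary.

A decision maker has $N$ independent projects and works on exactly one of them in each period. That project pays a reward and makes a Markov transition, while the others pay nothing and stay where they are. The aim is to maximize the expected present value of the rewards. We assume throughout that the state spaces are countable, the rewards are bounded and the discount factor is less than one.

Gittins and Jones (1974) attached an index to each state of each project and proved that it is optimal always to work on a project of largest index. Katehakis and Veinott (1987, Theorem 1) proved a stronger statement. Suppose that a policy repeatedly selects a project and runs it until a stopping time, and that the index of each such stopping time is within $\epsilon$ of the largest index at the moment of selection. Then the policy loses at most $\epsilon$ in total, however many selections it makes. Related bounds are given by Glazebrook (1982) and Fay and Walrand (1991).

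The index theorem has many proofs. Gittins and Jones, Varaiya et al. (1985), and Katehakis and Veinott interchange the order in which projects are activated. Whittle (1980) constructs the maximum value explicitly and verifies the optimality equation, and Scully and Terenin (2025) give a probabilistic version of his argument. Weber (1992) replaces the rewards by nonincreasing "prevailing charges" and sorts them. For finite state spaces, Tsitsiklis (1994) uses induction on the number of states, and Bertsimas and Niño-Mora (1996) use linear programming duality.

The proof below modifies no policy, constructs no formula for the maximum value and solves no stopping problem. It compares the maximum value with one upper bound over a single period. There are two cases, according as an optimal action in that period is the selected project or another one.

Two of the ingredients are borrowed. Bounding the $N$-project problem by a sum of single-project stopping values goes back to Tsitsiklis (1986), who worked with Whittle's retirement option. The effect of moving a block of activations to the front is the subject of the proof of Katehakis and Veinott, and the weights in our bound correspond to differences of discount factors that occur there. What appears to be new is the bound itself, Lemma 1, and its proof by contraction.

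In §2 we prove the bound and the theorem of Katehakis and Veinott. In §3 we deduce that the largest-index rule is optimal however ties are broken. In §4 we compare the argument with the shortest earlier ones.

## 2. Approximate optimality from a bound on the maximum value.

Project $n = 1,\dots,N$ has a countable state space, a transition matrix and a bounded reward function $r^n$. The discount factor is $0<a<1$. Write $x=(x^1,\dots,x^N)$ for the joint state, and regard any function of $x^n$, such as $r^n$, as a function of $x$. For bounded $u$, put $P^nu(x)\equiv aEu(x')$, where $x'$ is the joint state after one activation of project $n$ from $x$.

A *policy* is any nonanticipative, possibly randomized, rule for activating projects. Its *value* is the expected present value of its rewards. Let $V(x)$ be the supremum of the values of all policies starting from $x$. A policy is *$\epsilon$-optimal* if its value is at least $V(x)-\epsilon$. We use the standard fact (Blackwell 1965; Ross 1983, Chapter II) that $V$ is bounded and satisfies

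$$V=\max_k\,(r^k+P^kV). \tag{1}$$

Let $i_1=x^n,i_2,\dots$ be the states of project $n$ in its successive active periods. A *stopping time for project $n$ in state $x$* is a number $\tau\in\{0,1,\dots,\infty\}$ of active periods such that $P(\tau\le t\mid i_1,i_2,\dots)$ depends only on $i_1,\dots,i_{t+1}$. (Katehakis and Veinott give this name to $\tau+1$.) Every stopping time is a mixture of nonrandomized ones: draw an independent uniform variable and stop at the first $t$ at which the above probability reaches it. A nonrandomized stopping time is either identically zero or always positive.

Put $R^n_\tau\equiv\sum_{t=1}^{\tau}a^{t-1}r^n(i_t)$ and $A_\tau\equiv1-a^\tau$. Let $x_\tau$ be the joint state after $\tau$ activations of project $n$ from $x$. Terms containing the factor $a^\tau$ vanish when $\tau=\infty$. The *index of a stopping time* $\tau\ge1$ is $ER^n_\tau/EA_\tau$. The *index* $m^n(x)$ *of project* $n$ is the supremum of these ratios, and $m(x)\equiv\max_n m^n(x)$ is the *largest index*.

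Finally, let $f^n(x)\equiv\sup_{\tau\ge0}ER^n_\tau$ be the most that project $n$ can earn when it is run alone and may be abandoned at any time. This function is bounded and depends only on $x^n$. One may stop at once, or activate the project once and then stop nearly optimally, so

$$f^n\ge0\qquad\text{and}\qquad f^n\ge r^n+P^nf^n. \tag{2}$$

The whole proof turns on the following estimate of what is lost by forgoing all income while one project is run for $\tau$ periods.

**LEMMA 1.** (Bound on the Maximum Value). *Fix a project $n$ and put $g\equiv\sum_{k\ne n}f^k$. For every state $x$ and every stopping time $\tau$ for project $n$ in that state,*

$$V(x)\le B(x,\tau)\equiv f^n(x)+E\big[A_\tau\,g(x)+a^\tau V(x_\tau)\big]. \tag{3}$$

PROOF. By averaging, it suffices to consider nonrandomized $\tau$. Let $D$ be the supremum of $V(x)-B(x,\tau)$ over all $x$ and all such $\tau$. It is finite. If $\tau=0$, then $V(x)-B(x,\tau)=-f^n(x)\le0$. Suppose that $\tau\ge1$. Let $k$ attain the maximum in (1) at $x$, and let $x'$ be the state after one activation of project $k$.

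If $k=n$, put $\tau'\equiv\tau-1$. Given $x'$, this is a stopping time for project $n$ in state $x'$. Since $f^n\ge r^n+P^nf^n$, $A_\tau\ge aA_{\tau'}$ and $g(x)=g(x')\ge0$,

$$B(x,\tau)\ge r^k(x)+aE\big[f^n(x')+A_{\tau'}g(x')+a^{\tau'}V(x_\tau)\big]=r^k(x)+aEB(x',\tau').$$

If $k\ne n$, put $\tau'\equiv\tau$. We have $V\ge r^k+P^kV$ by (1). Also $g\ge r^k+P^kg$ by (2), because $P^kf^l=af^l\le f^l$ for $l\ne k$. Hence

$$B(x,\tau)\ge af^n(x)+E\big[A_\tau(r^k+P^kg)(x)+a^\tau(r^k+P^kV)(x_\tau)\big]=r^k(x)+aEB(x',\tau').$$

The equality holds because $A_\tau+a^\tau=1$ and because projects $k$ and $n$ move independently, each leaving the state of the other unchanged.

In both cases, subtracting from $V(x)=r^k(x)+aEV(x')$ gives

$$V(x)-B(x,\tau)\le aE\big[V(x')-B(x',\tau')\big]\le aD.$$

Thus $D\le\max(0,aD)$, and so $D\le0$. ∎

Following Katehakis and Veinott, describe a policy by its *selections*. The $t$th selection is made in period $\tau_{t-1}+1$, and the selected project is active through period $\tau_t$. Here $\tau_0\equiv0$, and $\tau_t>\tau_{t-1}$ whenever $\tau_{t-1}<\infty$. The other projects are frozen meanwhile. Therefore, conditionally on the history up to and including the choice of the project, $\tau_t-\tau_{t-1}$ is a possibly randomized stopping time for that project. Its index is computed conditionally on that history.

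**THEOREM 2.** (Approximate Largest-Index Rule: Katehakis and Veinott). *In the above model, let $\epsilon\ge0$. Suppose that at each selection of a policy, the index of the selected stopping time is at least $m(x)-\epsilon$, where $x$ is the state at that selection. Then the policy is $\epsilon$-optimal.*

PROOF. Fix a state $x$, put $m\equiv m(x)$, and subtract $(1-a)m$ from every reward. This lowers $V$ by $m$ in every state. It also replaces $ER^k_\sigma$ by $ER^k_\sigma-mEA_\sigma$, which at $x$ is nonpositive for every project $k$ and stopping time $\sigma$ by the definition of $m$. So in the altered problem every $f^k(x)$ is zero, and Lemma 1 reads $V(x)-m\le Ea^\tau(V(x_\tau)-m)$. That is, in the original problem,

$$V(x)\le m(x)EA_\tau+Ea^\tau V(x_\tau) \tag{4}$$

for every state $x$, every project and every stopping time $\tau$ for that project.

If the policy selects project $n$ and stopping time $\tau$ in state $x$, then $m(x)EA_\tau\le ER^n_\tau+\epsilon(1-Ea^\tau)$ by hypothesis. Hence (4) gives

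$$V(x)-\epsilon\le E\big[R^n_\tau+a^\tau\big(V(x_\tau)-\epsilon\big)\big]. \tag{5}$$

Apply (5) conditionally at each of the first $t$ selections. It follows that $V-\epsilon$ at the initial state is at most the expected present value of the policy's rewards through period $\tau_t$, plus a remainder. Since $\tau_t\ge t$, the remainder is at most $a^t(\|V\|_\infty+\epsilon)$. Let $t\to\infty$. ∎

## 3. Optimality of largest indices with arbitrary ties.

The index theorem is often stated period by period, with no mention of stopping times. That form also follows from (4), and one need not show that the supremum defining an index is attained.

**PROPOSITION 3.** (Largest-Index Rule: Gittins and Jones). *In the model of §2, any policy that in each period activates a project of largest current index is optimal.*

PROOF. Suppose that $m^n(x)=m(x)$, and let $\tau\ge1$ be a stopping time for project $n$. Iterating the inequality $V\ge r^n+P^nV$ over periods $2,\dots,\tau$ gives

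$$r^n(x)+P^nV(x)\ge E\big[R^n_\tau+a^\tau V(x_\tau)\big].$$

So by (4),

$$V(x)-r^n(x)-P^nV(x)\le m^n(x)EA_\tau-ER^n_\tau.$$

By the definition of $m^n(x)$, and since $EA_\tau\le1$, the right-hand side can be made arbitrarily small. Thus (5) holds with $\epsilon=0$ and $\tau=1$ in every period, and the last step of the proof of Theorem 2 applies. ∎

## 4. Comparison of methods of proof.

Simplicity is partly a matter of taste, so we list the steps that the shortest earlier proofs require. Ours consists of (1), (2), the two cases of Lemma 1, a shift of the rewards and a telescoping sum.

*Interchange.* Katehakis and Veinott first approximate an arbitrary policy by one that activates every project infinitely often. They then permute its activations, represent the resulting differences of discount factors by randomized stopping times, establish an identity among those times, and pass to the limit along a sequence of permuted policies. Lemma 1 replaces all of these constructions. Because it is asserted for all states and stopping times at once, it can be checked by looking one period ahead.

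*Prevailing charges.* Weber's proof is perhaps the best known of the short ones. It introduces the running minimum of the index along the path of each project and then has three steps:

1. No policy earns more than the resulting charges in expectation, however it interleaves the projects.
2. The largest-index rule earns exactly its charges. This uses the form of the optimal stopping time for a single project.
3. That rule arranges the charges in the best order on every sample path.

The present proof has no running minimum, no equality case and no comparison of two policies along a sample path. It uses the index only through the inequality $ER^n_\tau\le m^n(x)EA_\tau$. This is why $\epsilon>0$ costs no more than $\epsilon=0$, whereas the last two steps of Weber's argument must be reworked when $\epsilon>0$.

*Explicit value functions.* Whittle, and Scully and Terenin, study each project's stopping value as a function of a retirement reward. They combine these functions into a candidate for $V$, expressed as an integral or as the expected maximum of independent "surrogate values", and then verify (1). This requires the dependence of the stopping values on the retirement reward, and Theorem 2 requires a further estimate for stopping times that are not optimal. Here each selection involves a single retirement reward, $m(x)$, and all that is used about the stopping values is (2).

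*Finite-state methods.* The proofs of Tsitsiklis (1994) and of Bertsimas and Niño-Mora order the states by index, beginning with a state of largest index. In a countable state space such a state need not exist. Lemma 1 does not order the states.

*What the earlier proofs give in addition.* The arguments of Whittle and Weber yield a formula for $V$, and the finite-state arguments yield algorithms for the indices. The proof given here yields neither.

## References

Bertsimas, D. and Niño-Mora, J. (1996). Conservation Laws, Extended Polymatroids and Multiarmed Bandit Problems; a Polyhedral Approach to Indexable Systems. *Math. Oper. Res.* **21** 257–306.

Blackwell, D. (1965). Discounted Dynamic Programming. *Ann. Math. Statist.* **36** 226–235.

Fay, N. A. and Walrand, J. C. (1991). On Approximately Optimal Index Strategies for Generalised Arm Problems. *J. Appl. Probab.* **28** 602–612.

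Gittins, J. C. and Jones, D. M. (1974). A Dynamic Allocation Index for the Sequential Design of Experiments. In J. Gani, K. Sarkadi and I. Vincze (Eds.), *Progress in Statistics*. North Holland, Amsterdam, 241–266.

Glazebrook, K. D. (1982). On the Evaluation of Suboptimal Strategies for Families of Alternative Bandit Processes. *J. Appl. Probab.* **19** 716–722.

Katehakis, M. N. and Veinott, A. F., Jr. (1987). The Multi-Armed Bandit Problem: Decomposition and Computation. *Math. Oper. Res.* **12** 262–268.

Ross, S. (1983). *Introduction to Stochastic Dynamic Programming*. Academic Press, New York.

Scully, Z. and Terenin, A. (2025). The Gittins Index: A Design Principle for Decision-Making Under Uncertainty. arXiv:2506.10872.

Tsitsiklis, J. N. (1986). A Lemma on the Multiarmed Bandit Problem. *IEEE Trans. Auto. Control* **AC-31** 576–577.

______ (1994). A Short Proof of the Gittins Index Theorem. *Ann. Appl. Probab.* **4** 194–199.

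Varaiya, P., Walrand, J. and Buyukkoc, C. (1985). Extensions of the Multiarmed Bandit Problem: The Discounted Case. *IEEE Trans. Auto. Control* **AC-30** 426–439.

Weber, R. R. (1992). On the Gittins Index for Multiarmed Bandits. *Ann. Appl. Probab.* **2** 1024–1033.

Whittle, P. (1980). Multi-Armed Bandits and the Gittins Index. *J. Roy. Statist. Soc. Ser. B* **42** 143–149.
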